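\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\tl}{\operatorname{tl}}
\newcommand{\rd}{\operatorname{rd}}

\begin{document}
\title{\bfseries Maximizing Nash Social Welfare When Agents Share Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ agents with subadditive valuations, accessed by value queries. Each agent follows one of $r$ given rankings of the goods, in the sense that replacing a good by a higher-ranked one never lowers her value. Agents who follow the same ranking may otherwise have unrelated valuations.

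Our first result is that logarithmically many agents per ranking, on average, make Nash social welfare easy to approximate. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ and a deterministic polynomial-time $(1+\varepsilon)$-approximation for instances with $n\ge C_\varepsilon\, r\log m$. The logarithm is of the right order: for every constant $C$, the problem is APX-hard on additive instances with $n\ge C\,r\log m$.

Our second result holds for any number of agents and takes randomized time $m^{O(r\log m)}$, which is quasi-polynomial for polylogarithmic $r$. We obtain a $2$-approximation for max-min allocation and, for XOS valuations, a $(1+\varepsilon)$-approximation for weighted Nash social welfare for every fixed $\varepsilon$. Improving the factor $2$ is NP-hard, already for XOS valuations with a single ranking.
\end{abstract}

\section{Introduction}

The Nash social welfare of an allocation is the geometric mean of the agents' values. For additive valuations, its maximizers are Pareto optimal and envy-free up to one good \cite{CKM}, but finding one is APX-hard \cite{Lee}. Constant-factor algorithms begin with Cole and Gkatzelis \cite{CG}, and the ratio $e^{1/e}$ of \cite{BKVa} was only recently improved \cite{Vis}. Subadditive valuations are much harder. A constant factor is possible with demand queries \cite{DLRV}, whereas a ratio of $n^{1-\varepsilon}$ requires exponentially many value queries \cite{BBKS}.

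Barman, Krishnamurthy and Vaish \cite{BKVb} asked how much easier the problem becomes when preferences are structured. They gave greedy algorithms for identical additive valuations, and for valuations that are concave in the number of approved goods. Identical additive valuations also admit approximation schemes \cite{NR,GHMV}. Later work treats identical subadditive valuations with demand queries \cite{BS}, and instances with few types of agents or goods \cite{NE}.

These results restrict the numerical values. Often, however, people agree on which goods are better and disagree on how much better they are, or on how many they need. Instances with a common ranking are standard in the study of maximin shares and envy-freeness \cite{BL,PR}. We ask how much agreement on rankings is needed to optimize welfare almost exactly. Identical additive valuations use one ranking, binary valuations use at most one per distinct approval set, and arbitrary additive valuations use at most $n$.

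\paragraph{Our results and techniques}
We show that an average of $C_\varepsilon\log m$ agents per ranking suffices for a polynomial-time $(1+\varepsilon)$-approximation (Theorem~\ref{thm:many}). The valuations may be any subadditive functions that respect their rankings, no two need be alike, and only value queries are used. When $m$ is polynomial in $n$, this covers any $o(n/\log n)$ unrelated rankings. With $\Theta(n/\log n)$ rankings the problem is APX-hard, even for additive valuations (Theorem~\ref{thm:lower}). Thus additive and subadditive valuations have the same threshold, up to constants.

When there are few rankings, we can protect every agent (Theorem~\ref{thm:few}). Given any achievable positive target values, a randomized algorithm with running time $m^{O(r\log m)}$ gives each agent half of her target. This yields a $2$-approximation for max-min allocation, also called the Santa Claus problem, and the factor $2$ is tight for our class. For comparison, the quasi-polynomial algorithm of \cite{CCK} for general additive valuations has a polylogarithmic ratio; see \cite{CFH} for general subadditive valuations. For XOS valuations, the same method gives approximation schemes for weighted Nash social welfare and for each negative power mean, with no lower bound on $n$.

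Both algorithms split a bundle into its best good, the \emph{head}, and the remaining goods, the \emph{tail}. Heads are assigned by a matching. Tails are served from a stock of \emph{tickets}, each redeemable for one of the top $k$ goods of a ranking. An agent who gives up every second good keeps her head and half of her value, and frees half of her tail. This slack lets us use only $O(\log m)$ kinds of tickets per ranking. What remains is a perfect matching problem with $O(r\log m)$ budget constraints. We either round it, at a cost in log-welfare of a small multiple of $n$ plus a constant per budget, or solve it exactly.Several ingredients come from earlier work. Matching one good to each agent appears in \cite{CG,GKK}, logarithmic configuration programs in \cite{FL}, and geometric grouping and approximate separation in \cite{KK}. The enumeration in Lemma~\ref{lem:list} uses a counting trick from \cite{CK}. Exploiting low-dimensional faces and cutting alternating paths are ideas from budgeted matching \cite{BBGS,GRSZ,CVZ}. Our first hardness proof stacks copies of a reduction in the style of \cite{Lee} at geometric scales.

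\section{Preliminaries}

\paragraph{Problem instance}
There are $n$ agents and $m\ge2$ goods. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb Z_{\ge0}$ with $v_i(\emptyset)=0$, and a \emph{value query} returns $v_i(S)$. All valuations are \emph{subadditive}: $v_i(S\cup T)\le v_i(S)+v_i(T)$. A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions. Additive and monotone submodular valuations are XOS. We assume that some allocation gives every agent positive value, so $m\ge n$. Running times suppress a polynomial factor in the bit length of the numbers.

\paragraph{Shared rankings}
The input includes $r$ linear orders of the goods and assigns one of them to each agent. Let $N_\rho$ be the set of agents with ranking $\rho$, and let $G_\rho(k)$ be the set of its $k$ best goods. A bundle $S$ \emph{dominates} $T$ under $\rho$ if
\[
|S\cap G_\rho(k)|\ge|T\cap G_\rho(k)|\qquad\text{for all }k.
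\]
Equivalently, the goods of $T$ can be mapped to distinct goods of $S$ that are ranked at least as high. We require each valuation to \emph{respect} its ranking: $v_i(S)\ge v_i(T)$ whenever $S$ dominates $T$. In particular, valuations are monotone, so leftover goods can be handed out arbitrarily.

An additive valuation respects any ranking that sorts its values. A nondecreasing concave function of it does too, as does the sum of the $k$ largest values in a bundle. Sums and maxima of valuations that respect a ranking also respect it.

\paragraph{Welfare}
For an allocation $A=(A_1,\dots,A_n)$, let $\NSW(A)=(\prod_iv_i(A_i))^{1/n}$. Its \emph{max-min value} is $\min_iv_i(A_i)$. Given positive weights $w_i$ that sum to one, the \emph{weighted $p$-mean} is $(\sum_iw_iv_i(A_i)^p)^{1/p}$ for $p<0$. For $p=0$ it is the weighted Nash social welfare $\prod_iv_i(A_i)^{w_i}$. An \emph{$\alpha$-approximation} attains at least $1/\alpha$ times the optimum.

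\paragraph{Heads, tails and thinning}
Fix an agent $i\in N_\rho$ and a nonempty bundle $S$. Write $\hd(S)$ for its best good, $\tl(S)$ for the other goods, and $t_S(k)=|\tl(S)\cap G_\rho(k)|$. For an integer $\lambda\ge1$, the \emph{thinning} $S^{(\lambda)}$ consists of the goods in positions $1,\lambda+1,2\lambda+1,\dots$ of $S$. It has the same head as $S$, and
\begin{equation}\label{eq:thin}
v_i(S^{(\lambda)})\ge v_i(S)/\lambda,\qquad t_{S^{(\lambda)}}(k)=\lfloor t_S(k)/\lambda\rfloor .
\end{equation}
For the inequality, split the positions into residue classes modulo $\lambda$. The first class dominates each of the others, and subadditivity applies. Taking $\lambda=m$ shows that the head alone is worth at least $v_i(S)/m$.

\paragraph{Tickets}
A \emph{stock} $b$ consists of nondecreasing functions $b_\rho:[m]\to\{0,\dots,m\}$, with the convention $b_\rho(0)=0$. It contains $b_\rho(k)-b_\rho(k-1)$ tickets with \emph{cutoff} $k$, each redeemable for a good in $G_\rho(k)$.

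We repeatedly use \emph{Hall's condition for prefixes}. Suppose that demands and supplies are placed along a ranking, and that each prefix contains at least as much supply as demand. Then every demand can be served by supply placed no later than itself, by serving the demands in order. The assignment is integral if the data are.

A pair $(\rho,k)$ is a \emph{checkpoint} if $k=m$ or $b_\rho(k+1)>b_\rho(k)$. A nondecreasing function is at most $b_\rho$ everywhere if it is so at the checkpoints.

For an integer $K\ge1$, define a grid by $\gamma_0=0$ and $\gamma_{s+1}=\gamma_s+1+\lfloor\gamma_s/(2K)\rfloor$. It has $O(K\log m)$ points in $[0,m]$. Let $\rd(y)$ be the largest grid point not exceeding $y$. Since $y<\rd(y)+1+\lfloor y/(2K)\rfloor$, we have
\begin{equation}\label{eq:grid}
\rd(y)\ge y-\Big\lfloor\frac y{2K}\Big\rfloor\ \text{ for integers }y\ge0,\qquad
\rd(y)\ge\Big(1-\frac1K\Big)y\ \text{ for reals }y\ge2K.
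\end{equation}
A \emph{$K$-stock} is a stock whose values lie on this grid. It has $O(rK\log m)$ checkpoints.

\section{Main Results}

We give two algorithms and the lower bounds that accompany them. The three theorems are proved in Sections~\ref{sec:many}, \ref{sec:few} and~\ref{sec:lower}.

\begin{restatable}[\textbf{Many agents per ranking}]{theorem}{Many}\label{thm:many}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For subadditive valuations that each respect one of $r$ given rankings, with $n\ge C_\varepsilon\,r\log m$, a $(1+\varepsilon)$-approximation to Nash social welfare can be computed in deterministic polynomial time using value queries.
\end{restatable}

\begin{restatable}[\textbf{Few rankings}]{theorem}{Few}\label{thm:few}
Suppose that each valuation is subadditive and respects one of $r$ given rankings. Randomized algorithms using value queries achieve the following with high probability.
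\begin{enumerate}
\item[(a)] Given positive targets $\tau_i$ that some allocation meets, find an allocation with $v_i(A_i)\ge\tau_i/2$ for all $i$, in time $m^{O(r\log m)}$. The max-min value can be $2$-approximated in the same time.
\item[(b)] If the valuations are XOS, then for every fixed rational $p\le0$ and every $\varepsilon\in(0,1)$, find a $(1+\varepsilon)$-approximation to the weighted $p$-mean in time $m^{O(r\log m/\varepsilon)}$.
\end{enumerate}
\end{restatable}

\begin{restatable}[\textbf{Lower bounds}]{theorem}{Lower}\label{thm:lower}
The following hold for valuations that respect the given rankings.
\begin{enumerate}
\item[(a)] For every constant $C$ there is an $\varepsilon>0$ such that $(1+\varepsilon)$-approximating Nash social welfare is NP-hard on additive instances with $n\ge C\,r\log m$.
\item[(b)] For $r=1$, it is NP-hard to approximate the max-min value within a factor below $2$ for XOS valuations, or below $5/4$ for additive valuations.
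\item[(c)] For $r=1$ and two subadditive agents, achieving a factor below $2$ for the max-min value, or below $\sqrt2$ for Nash social welfare, with constant probability requires $2^{\Omega(m)}$ value queries.
\end{enumerate}
\end{restatable}

By part (a), the term $\log m$ in Theorem~\ref{thm:many} cannot be replaced by any $o(\log m)$ function unless $\mathrm P=\mathrm{NP}$.

\section{Many Agents per Ranking: Proof of Theorem~\ref{thm:many}}\label{sec:many}

We now prove our first result.
\Many*

Fix an integer $K\ge4$. A \emph{selection} $x$ gives each agent $i$ a probability distribution $(x_{iS})$ over bundles of positive value. Its \emph{weight} and its \emph{loads} are
\[
W(x)=\sum_{i,S}x_{iS}\ln v_i(S),\qquad T^x_\rho(k)=\sum_{i\in N_\rho}\sum_Sx_{iS}\,t_S(k).
\]
Let $W^*=n\ln\NSW(A^*)$ for an optimal allocation $A^*$.

Algorithm~\ref{alg:many} has three stages. It finds a selection of weight close to $W^*$ whose tails slightly overuse the goods (Lemma~\ref{lem:lp}). It then fits this selection to a stock (Lemma~\ref{lem:stock}) and rounds it (Lemma~\ref{lem:round}).

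\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{An instance with shared rankings, and an integer $K\ge4$.}
\KwOut{An allocation $A$.}
Compute a solution $(x,z)$ of $\mathrm{LP}(1+1/K)$ as in Lemma~\ref{lem:lp}.\;
Round the reserves $z$ down to a $K$-stock $b$, and thin $x$ so that it fits $b$.\;
Move to an extreme fractional matching and cut its long paths into pieces.\;
Thin the bundles that remain fractional, and obtain $A$ from a maximum-weight matching.\;
\caption{Approximation scheme for many agents per ranking}\label{alg:many}
\end{algorithm}

Whenever the algorithm solves an optimization problem, it uses the integer $\lfloor\log_{1+1/K}v\rfloor$ in place of $\ln v$. This replacement is monotone in $v$, and each of its four uses costs at most $n/K$ in weight.

\paragraph{The linear program}
Let $z_{\rho j}\ge0$ be the amount of good $j$ reserved for tails of ranking $\rho$, and put $Z_\rho(k)=\sum_{j\in G_\rho(k)}z_{\rho j}$. The program $\mathrm{LP}(\beta)$ maximizes $W(x)$ over selections $x$ and reserves $z$, subject to
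\begin{align}
\sum_{i,S:\,\hd(S)=j}x_{iS}+\sum_\rho z_{\rho j}&\le1&&\text{for every good }j,\label{eq:good}\\
T^x_\rho(k)/\beta&\le Z_\rho(k)&&\text{for all }\rho,k.\label{eq:prefix}
\end{align}
The allocation $A^*$ gives a feasible solution of $\mathrm{LP}(1)$. Separating the dual would normally require demand queries. The next lemma replaces them with a short list of bundles that does not depend on the valuation.

\begin{lemma}\label{lem:list}
Let $P$ be a nonnegative price vector that is nonincreasing along a ranking. In time $(Km)^{O(K\log K)}$ one can list bundles so that every nonempty $S$ is dominated by a listed $S'$ with $\hd(S')=\hd(S)$ and $P(\tl(S'))\le(1+1/K)P(\tl(S))$.
\end{lemma}

\begin{proof}
We describe $S'$ by a few parameters and list all possibilities. Put $\eta=1/(3K)$ and $C=P(\tl(S))$. Guess the head, and consider only goods ranked below it. If $C=0$, take all such goods of price zero.

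Otherwise, guess the largest price $M$ in $\tl(S)$ and the number $C'=2^aM$, with $a$ an integer, such that $C'\le C<2C'$. Each guess has at most $m$ possibilities. Take all goods of price at most $\eta M/m$. They cost at most $\eta C$ in total. Divide the other goods of price at most $M$ into $L=O(K\log(Km))$ intervals of the ranking, so that prices within an interval differ by a factor of at most $1+\eta$.

Let $u=\eta C'/L$. For each interval $I$, guess
\[
a_I=\big\lceil(1+\eta)P(\tl(S)\cap I)/u\big\rceil,
\]
and take the longest initial segment of $I$ that costs at most $a_Iu$. This segment has at least $|\tl(S)\cap I|$ goods. Hence the resulting bundle $S'$ dominates $S$. Its tail costs at most $(1+\eta)C+Lu+\eta C\le(1+3\eta)C$.

Finally, $\sum_Ia_I=O(KL)$. The number of nonnegative integer vectors of length $L$ with such a sum is at most $\binom{O(KL)}{L}\le(O(K))^L=(Km)^{O(K\log K)}$.
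\end{proof}

\begin{lemma}\label{lem:lp}
For fixed $K$, one can find in polynomial time a feasible solution $(x,z)$ of $\mathrm{LP}(1+1/K)$ with polynomial support and $W(x)\ge W^*-2n/K$.
\end{lemma}

\begin{proof}
Write $\ell_i(S)=\lfloor\log_{1+1/K}v_i(S)\rfloor$ and $L^*=\sum_i\ell_i(A_i^*)$. The dual of $\mathrm{LP}(\beta)$ has free variables $\alpha_i$ and nonnegative variables $p_j$ and $y_{\rho k}$. Put $P_\rho(j)=\sum_{k:\,j\in G_\rho(k)}y_{\rho k}$, which is nonincreasing along $\rho$. The dual minimizes $\sum_i\alpha_i+\sum_jp_j$ subject to $p_j\ge P_\rho(j)$ for all $\rho,j$, and
\begin{equation}\label{eq:dual}
\alpha_i+p_{\hd(S)}+P_\rho(\tl(S))/\beta\ge\ell_i(S)\qquad(i\in N_\rho,\ v_i(S)>0).
\end{equation}
If \eqref{eq:dual} holds with $\beta=1+1/K$ for the bundles listed by Lemma~\ref{lem:list}, then it holds with $\beta=1$ for all bundles. So a point that passes these tests and satisfies the other constraints has objective value at least $L^*$, by weak duality.

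For each integer $B$ from $-1$ to $\sum_i\ell_i([m])$, run the ellipsoid method \cite{GLS} on the dual for $\beta=1+1/K$, with the added constraint that the objective is at most $B$. Test \eqref{eq:dual} only on the list for the current prices, and abandon the run if no constraint is violated. For $B=L^*-1$ a violated constraint is always found. That run therefore produces an infeasible subsystem of polynomial size.

Solve the primal restricted to the bundles found in all runs and the singletons of positive value. It is feasible, since the heads of $A^*$ give a solution. By duality its value exceeds $L^*-1$. Thus $W(x)\ge W^*-(n+1)\ln(1+1/K)\ge W^*-2n/K$.
\end{proof}

\paragraph{Fitting a stock}
A selection $x$ \emph{fits} a stock $b$ if two conditions hold. First, $T^x_\rho\le b_\rho$ for every $\rho$. Second, all tickets can be fractionally redeemed so that each good is used at most once in total by tickets and heads.

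\begin{lemma}\label{lem:stock}
From a feasible solution $(x,z)$ of $\mathrm{LP}(1+1/K)$ one can compute in polynomial time a $K$-stock $b$ and a selection that fits $b$ and has weight at least $W(x)-4n/K-2Kr\ln m$.
\end{lemma}

\begin{proof}
Set $b_\rho(k)=\rd(Z_\rho(k))$. By Hall's condition the tickets can be redeemed within the reserves $z$. We will not change any head, so \eqref{eq:good} gives the second condition.

Move a $4/K$ fraction of the mass of every bundle $S$ to $S^{(2)}$. By \eqref{eq:thin} this costs at most $(4n/K)\ln2$. The loads are now at most
\[
(1-2/K)(1+1/K)Z_\rho(k)\le(1-1/K)Z_\rho(k).
\]
By \eqref{eq:grid}, this is at most $b_\rho(k)$ whenever $Z_\rho(k)\ge2K$.

For each $\rho$, let $k_0$ be the largest index with $Z_\rho(k_0)<2K$, if there is one. The bundles of agents in $N_\rho$ with $t_S(k_0)\ge1$ have total mass less than $2K$. Replace each of them by its head, at a total cost of at most $2K\ln m$. The loads for $k\le k_0$ become zero, and no load increases.
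\end{proof}

\paragraph{Rounding}
An agent who loses her head may lose almost all of her value. The rounding therefore removes a head only from a bundle whose tail is valuable.

\begin{lemma}\label{lem:round}
Let $x$ be a selection that fits a stock with $q$ checkpoints. In time polynomial in the instance and the support of $x$, one can find an allocation $A$ with
\[
\sum_i\ln v_i(A_i)\ge W(x)-O\Big(\frac{n\ln K}{K}\Big)-8Kq.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an extreme matching.} Replace every bundle $S$ with $v_i(\tl(S))<v_i(S)/K$ by its head. By subadditivity the head is worth at least $(1-1/K)v_i(S)$, so this costs $O(n/K)$.

Form a bipartite multigraph with the goods on the right, and the agents and tickets on the left. Each pair $(i,S)$ in the support gives an edge from $i$ to $\hd(S)$, with weight $\ln v_i(S)$ and load $t_S$. Call this edge \emph{long} if $|S|\ge2$. Join each ticket to the goods for which it is redeemable. Add blank left vertices, adjacent to all goods, until both sides have $m$ vertices. Ticket edges and blank edges have no weight and no load.

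The selection extends to a fractional perfect matching that obeys the $q$ load constraints at the checkpoints. Replace it by a maximum-weight extreme point of this polytope, again denoted by $x$.

Let $F$ be the subgraph formed by the edges with $0<x_e<1$. Every vertex of $F$ has degree at least two. In a bipartite multigraph, the edge vectors that sum to zero at every vertex form a space whose dimension is the cycle rank. If the cycle rank of $F$ exceeded $q$, some nonzero vector in this space would preserve all $q$ loads, and $x$ would not be extreme. So the cycle rank is at most $q$.

Partition the edges of $F$ into \emph{threads}, which are maximal paths, possibly closed, whose internal vertices have degree two. A component of cycle rank one is a cycle, and counts as one thread with an arbitrary starting vertex. In a component of cycle rank $\mu\ge2$, suppressing the vertices of degree two leaves minimum degree at least three, and hence at most $3(\mu-1)$ edges. Thus there are at most $3q$ threads.

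\emph{Step 2: cutting the threads.} Number the long edges along each thread, and \emph{cut} those whose number is congruent to $\theta$ modulo $K$. Choose $\theta$ so that the cut edges have total mass at most $n/K$. A cut edge $(i,S)$ stays incident to $i$ and keeps its load $t_S$. It no longer uses the good $\hd(S)$, and its weight becomes $\ln v_i(\tl(S))$. By Step 1 the total cost is at most $(n/K)\ln K$. From now on, each good is only required to be used at most once.

Consider the vertices between two consecutive cut edges of a thread. The edges joining them, together with each of the two cut edges whose agent is among them, form a \emph{piece}. Pieces are edge-disjoint, and each has at most $K+1$ long edges. The values along a piece alternate between some $s$ and $1-s$. Every left vertex of the piece has both of its edges in the piece. Hence we may replace $s$ by any number in $[0,1]$, independently for each piece, and every left vertex stays saturated while no good is overused.

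The weight and the loads are affine in these parameters. Maximize the weight subject to the $q$ load constraints, and take an extreme point. At most $q$ parameters are then fractional. Each thread has at most $2K$ long edges outside its pieces. So the number of long edges that are still fractional is at most
\[
q(K+1)+3q\cdot2K\le8Kq.
\]

\emph{Step 3: thinning.} Consider an edge $e=(i,S)$ with $x_e>0$. Let $R_e=\tl(S)$ if $e$ is cut, and $R_e=S$ otherwise. Put
\[
\lambda_e=\lceil1/x_e\rceil,\qquad Q_e=R_e^{(\lambda_e)}.
\]
We have $Q_e=R_e$ unless $e$ is long and fractional. In that case, \eqref{eq:thin} shows that replacing $R_e$ by $Q_e$ costs at most $x_e\ln\lambda_e\le x_e(\lambda_e-1)<1$. The total cost is therefore at most $8Kq$.

We claim that all the thinned tails can be supplied \emph{in full and at the same time}. Let each $e$ demand one unit at every good of $\tl(Q_e)$, and $x_e$ units at $\hd(Q_e)$. A demand may be served by any good that the agent ranks at least as high.

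If $e$ is uncut, the matching itself serves its head, and its other demands within $G_\rho(k)$ total $\lfloor t_S(k)/\lambda_e\rfloor\le x_et_S(k)$. If $e$ is cut, its demands within $G_\rho(k)$ are zero when $t_S(k)=0$, and otherwise total
\[
x_e+\lfloor(t_S(k)-1)/\lambda_e\rfloor\le x_et_S(k).
\]
So the unserved demands of $N_\rho$ within $G_\rho(k)$ total at most $b_\rho(k)$. By Hall's condition they can be routed to tickets, and the matching routes the tickets to goods. This proves the claim.

Now build a second bipartite multigraph with the goods on the right. For every $e$ and every $g\in\tl(Q_e)$, add a left vertex joined, with weight zero, to the goods ranked at least as high as $g$. Add a left vertex for every agent $i$. For each $e$ at $i$, join this vertex to every good ranked at least as high as $\hd(Q_e)$, by an edge with label $e$ and weight $\ln v_i(Q_e)$.

The claim gives a fractional matching that saturates the left side and has weight $\sum_ex_e\ln v_i(Q_e)$. Hence an integral one has at least this weight. If it matches $i$ by an edge with label $e$, give her that good and the goods matched to the vertices for $\tl(Q_e)$. These bundles are disjoint, and hers dominates $Q_e$. Adding up the costs of the three steps proves the lemma.
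\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Apply Lemmas~\ref{lem:lp}, \ref{lem:stock} and~\ref{lem:round} in turn. Since $q=O(rK\log m)$,
\[
\ln\frac{\NSW(A^*)}{\NSW(A)}\le O\Big(\frac{\ln K}{K}\Big)+O\Big(\frac{K^2r\log m}{n}\Big).
\]
Choose $K$ so that the first term is at most $\frac12\ln(1+\varepsilon)$. Then choose $C_\varepsilon$ so that the same holds for the second.
\end{proof}

\section{Few Rankings: Proof of Theorem~\ref{thm:few}}\label{sec:few}

We turn to the guarantees that hold for every number of agents.
\Few*

Here we guess the stock and solve the budgeted matching problem exactly. The following lemma shows that a good $K$-stock exists.

\begin{lemma}\label{lem:structure}
Let $A^*$ be an allocation with nonempty bundles, and let $K\ge1$. There are a $K$-stock $b$ and bundles $S_i^\theta\subseteq A_i^*$, for $\theta\in[K]$, with the following properties.
\begin{enumerate}
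\item[(i)] For each $\theta$, the loads of $(S_i^\theta)_i$ are at most $b$, and the heads and tickets can be assigned distinct goods.
\item[(ii)] $v_i(S_i^\theta)\ge v_i(A_i^*)/2$ for all $i$ and $\theta$.
\item[(iii)] Each good of $A_i^*$ is missing from $S_i^\theta$ for at most one $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_\rho$ be the loads of $A^*$, and set $b_\rho(k)=\rd(T_\rho(k))$. By Hall's condition the tickets can be redeemed for distinct tail goods of $A^*$.

Call the second, fourth, sixth, \dots\ goods of each bundle \emph{spare}. The agents of $N_\rho$ hold at least $T_\rho(k)/2$ spare goods in $G_\rho(k)$. List all their spare goods in the order $\rho$, and delete those whose position in the list is congruent to $\theta$ modulo $K$. Let $S_i^\theta$ be what remains of $A_i^*$. Property (iii) is immediate. Property (ii) follows from \eqref{eq:thin}, since $S_i^\theta\supseteq(A_i^*)^{(2)}$.

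The heads are unchanged, and at least $\lfloor T_\rho(k)/(2K)\rfloor$ of the tail goods of $N_\rho$ in $G_\rho(k)$ are deleted. By \eqref{eq:grid} the remaining load is at most $b_\rho(k)$. This proves (i).
\end{proof}

\paragraph{Canonical bundles}
The checkpoints of a stock divide each ranking into segments. A bundle is \emph{canonical} if, in each segment, its tail consists of the best goods of that segment below its head. Every nonempty bundle is dominated by the canonical bundle with the same head and the same number of goods in each segment. The two have the same loads at all checkpoints. With $q$ checkpoints, an agent has at most $m(m+1)^q$ canonical bundles.

\paragraph{Exact matching}
We use the following result \cite{MVV,CGM}. Given a bipartite multigraph with edge labels in $\{0,\dots,U\}$ and a target, a randomized algorithm finds a perfect matching whose labels sum to the target, if one exists, in time polynomial in the size of the graph and in $U$. Its failure probability can be reduced by repetition.

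Writing vectors as digits in a sufficiently large base extends this to vector labels. Suppose that every edge carries $q$ loads in $\{0,\dots,m\}$ and one polynomially bounded integer score. By trying all target vectors, we find a perfect matching of best score, subject to upper bounds on its total loads, in time $m^{O(q)}$ times a polynomial in the range of the scores.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{An instance with shared rankings, and an integer $K\ge1$.}
\KwOut{An allocation $A$.}
\ForEach{$K$-stock $b$ with at most $m-n$ tickets}{
Join each agent to the head of each admissible canonical bundle, labeling the edge with the bundle's loads and score.\;
Add tickets and blank vertices as in the proof of Lemma~\ref{lem:round}.\;
Find a perfect matching of best score whose loads are at most $b$.\;
}
For the best matching found, give each agent her head and serve the tails with the redeemed tickets.\;
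\caption{Enumeration algorithm for few rankings}\label{alg:few}
\end{algorithm}

The last line of Algorithm~\ref{alg:few} is possible by Hall's condition. It gives each agent a bundle that dominates the one on her matching edge. There are $m^{O(rK\log m)}$ different $K$-stocks, and the total running time has the same form. It remains to specify $K$, the admissible bundles and the scores.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(a) Take $K=1$ and all scores zero, and admit the bundles with $v_i(S)\ge\tau_i/2$. Apply Lemma~\ref{lem:structure} to an allocation that meets the targets, and pass to canonical bundles. This shows that a suitable matching exists for some stock. For the max-min value, use binary search on a common integer target. The algorithm succeeds for every target up to the optimum, so the search ends with at least half of the optimum.

(b) Apply Lemma~\ref{lem:structure} to an optimal allocation, choose $\theta$ uniformly, and let $X_i=v_i(S_i^\theta)/v_i(A_i^*)$. Then $X_i\in[1/2,1]$. As $v_i$ is XOS, some nonnegative additive function is at most $v_i$ everywhere and equals it on $A_i^*$. Property (iii) therefore gives $\mathbb E[1-X_i]\le1/K$. On $[1/2,1]$ we have
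\[
\ln X\ge-2(1-X),\qquad X^p\le1+2(2^{|p|}-1)(1-X)\quad(p<0).
\]
Take expectations and sum over the agents. For a suitable $K=O(1/\varepsilon)$, with the constant depending on $p$, some $\theta$ gives bundles whose weighted $p$-mean is within a factor $1+\varepsilon/3$ of optimal. Passing to canonical bundles does not lower it.

Admit only bundles of positive value, and let $\delta$ be a sufficiently small multiple of $\varepsilon$. For $p=0$, score an edge by $w_i\ln v_i(S)$, rounded to units of $\delta/n$, and maximize. For $p<0$, guess a power of two $D$ such that the canonical solution above has $D/2<\sum_iw_iv_i(S_i)^p\le D$. Discard edges with $w_iv_i(S)^p>D$, round this quantity to units of $\delta D/n$, and minimize.

In both cases the scores and the number of guesses are polynomially bounded. Rounding changes the weighted $p$-mean by a factor of $1+O(\delta)$. Returning the best allocation over all guesses proves the claim.
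\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Finally, we show which parts of these guarantees cannot be improved.
\Lower*

\begin{proof}[Proof of part (a)]
There is a constant $\eta>0$ for which the following is NP-hard \cite{BK}: given a cubic graph on $N$ vertices and an integer $k$, distinguish independence number at least $k$ from independence number at most $(1-\eta)k$. We may assume $N/4\le k\le N$, since every cubic graph has an independent set of size at least $N/4$.

Let $M\ge3$ be a large integer constant, $\mu=2/M$, and $s=\lceil\log_2N\rceil$. Create an agent $(u,l)$ for each vertex $u$ and each level $l\in[s]$. The goods are $s(N-k)$ \emph{prizes} and, for each edge $e$ and level $l$, a \emph{pool} $D_{e,l}$ of $M^l$ goods.

Agent $(u,l)$ values a prize at $3M^{l+1}$. She values a good of $D_{e,l'}$ at $1$ if $u\in e$ and $l'\le l$, and values all other goods at $0$. The agents of vertex $u$ share one ranking: first the prizes, then the pools at $u$ in increasing order of level, then everything else. Thus $r=N$, $n=sN$ and $m=N^{O(1)}$, so $n=\Omega(r\log m)$. For the analysis, divide the values of $(u,l)$ by $3M^l$.

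Suppose that there is an independent set of size $k$. At each level, give its agents their three pools of that level, and give every other agent a prize. The product of the values is $\Pi=M^{s(N-k)}$.

Now suppose that the independence number is at most $(1-\eta)k$, and take any allocation. The pools of lower levels are worth at most $1/(M-1)\le\mu$ to an agent. So an agent with $a\ge0$ prizes has value at most $aM+1+\mu\le(1+\mu)M^a$.

Call $(u,l)$ \emph{rich} if she holds more than half of each of her three pools of level $l$. The rich agents of one level form an independent set, so at most $(1-\eta)sk$ agents are rich. At least $sk$ agents have no prize. Hence at least $\eta sk\ge\eta n/4$ agents have no prize and are not rich. Each of them has value at most $5/6+\mu\le0.9(1+\mu)$. The Nash social welfare is therefore at most
\[
(1+\mu)\,0.9^{\eta/4}\,\Pi^{1/n}.
\]
For large $M$ the coefficient is a constant smaller than one.

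To reach a given $C$, add $(D-1)n$ agents and equally many goods, for a large integer constant $D$. The new agents share one new ranking and value exactly the new goods, at $1$ each. The old agents value the new goods at $0$. The optimal product is unchanged, so the gap is replaced by its $D$th root. For all sufficiently large graphs, the new instance has at least $C\,r\log m$ agents.
\end{proof}

\begin{proof}[Proof of part (b)]
Satisfiability is NP-hard when each clause has at most three literals and each variable occurs at most three times \cite{Tov}. After eliminating pure literals and renaming, each variable has one negative occurrence and one or two positive ones.

Arrange $L$ \emph{stations} on a line. First come two consecutive stations of capacity $1$ for each variable. Then comes one station for each clause, whose capacity is the size of the clause minus one. Write $\kappa(s)$ for the capacity of station $s$, and put $\kappa(L+1)=0$.

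Each occurrence $o$ must occupy one of two intervals of stations, $I_o=[a_o,b_o)$ or $J_o=[c_o,d_o)$. The interval $J_o$ is the station of its clause. For a negative occurrence, $I_o$ consists of both stations of its variable. For a positive occurrence it is one of them, with different stations for different occurrences. Note that $a_o<b_o\le c_o<d_o$.

The capacities can be met if and only if the formula is satisfiable. Indeed, they say that some occurrence of each clause chooses $I_o$, and that no two opposite occurrences both do so.

Fix one ranking. For $s\in[L+1]$, let $P_s$ be the set of its best
\[
\sum_o\big(\mathbf 1[s\ge b_o]+\mathbf 1[s\ge d_o]\big)+\kappa(s)+3s
\]
goods, and let $P_{L+1}$ be the set of all goods. These sizes increase with $s$, as $\kappa(s)\le2$. For each $s$, create three \emph{filler} agents who each request one good of $P_s$. For each occurrence $o$, create an agent who requests two goods, either from $P_{a_o}$ and $P_{d_o}$, or from $P_{b_o}$ and $P_{c_o}$.

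The number of her requests with index at most $s$ is $\mathbf 1[s\ge b_o]+\mathbf 1[s\ge d_o]$, plus $\mathbf 1[s\in I_o]$ under the first option or $\mathbf 1[s\in J_o]$ under the second. By Hall's condition, all agents can be satisfied if and only if the capacities can be met.

For XOS valuations, give a bundle value $2$ if it satisfies the agent, and give any other nonempty bundle value $1$. These valuations respect the ranking. A filler is unit-demand. For an occurrence agent, the value of $S$ is the maximum of $|S\cap Q|$ over all singletons and satisfying pairs $Q$. So all valuations are XOS, with polynomial-size descriptions. The max-min optimum is $2$ if the formula is satisfiable and $1$ otherwise.

For additive valuations, a filler values each good of her set $P_s$ at $5$, and all other goods at $0$. Agent $o$ values a good at the number of sets among $P_{a_o},P_{b_o},P_{c_o},P_{d_o}$ that contain it. To reach value $5$, a filler needs one good and an occurrence agent needs two. This exhausts the goods, so nobody can receive more. Two goods are worth at least $5$ to agent $o$ exactly when they meet one of her options. The optimum is therefore at least $5$ if the formula is satisfiable and at most $4$ otherwise. It is always positive, since the fillers' requests and requests for $P_{b_o}$ and $P_{d_o}$ can be met together.
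\end{proof}

\begin{proof}[Proof of part (c)]
Let $m$ be divisible by $4$, and rank the goods $1,\dots,m$. Put $\omega(S)=\sum_{k=1}^m|S\cap[k]|$ and $h=\omega([m])/2$. If $S$ dominates $T$ and $S\ne T$, then $\omega(S)>\omega(T)$.

From each consecutive block of four goods, choose at random either the outer two or the inner two. This gives a set $H$ with $\omega(H)=h$, uniform among $2^{m/4}$ possibilities. Let $v_1(S)=2$ if $\omega(S)>h$ or $S=H$. Let $v_2(S)=2$ if $\omega(S)\ge h$. All other nonempty bundles have value $1$. Both valuations are subadditive and respect the ranking.

Both agents have value $2$ if and only if the first receives $H$ and the second receives the rest. Every other allocation has max-min value at most $1$ and Nash social welfare at most $\sqrt2$. The answer to a query depends on $H$ only when the queried set is $H$ itself. So an algorithm that makes $Q$ queries outputs this allocation with probability at most $(Q+1)2^{-m/4}$.
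\end{proof}

\begin{remark}
Our results leave two gaps. We do not know whether the factor $2$ of Theorem~\ref{thm:few} can be attained in polynomial time, even for one ranking. For additive valuations with one ranking, we also do not determine the best max-min factor between $5/4$ and $2$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BBKS} S. Barman, U. Bhaskar, A. Krishna and R. G. Sundaram. Tight approximation algorithms for $p$-mean welfare under subadditive valuations. ESA, 2020.
\bibitem{BKVa} S. Barman, S. K. Krishnamurthy and R. Vaish. Finding fair and efficient allocations. EC, 2018.
\bibitem{BKVb} S. Barman, S. K. Krishnamurthy and R. Vaish. Greedy algorithms for maximizing Nash social welfare. AAMAS, 2018. arXiv:1801.09046.
\bibitem{BS} S. Barman and R. G. Sundaram. Uniform welfare guarantees under identical subadditive valuations. IJCAI, 2020.
\bibitem{BBGS} A. Berger, V. Bonifaci, F. Grandoni and G. Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Mathematical Programming}, 2011.
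\bibitem{BK} P. Berman and M. Karpinski. On some tighter inapproximability results. ICALP, 1999.
\bibitem{BL} S. Bouveret and M. Lema\^itre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems}, 2016.
\bibitem{CGM} P. M. Camerini, G. Galbiati and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. \emph{Journal of Algorithms}, 1992.
\bibitem{CKM} I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. EC, 2016.
\bibitem{CCK} D. Chakrabarty, J. Chuzhoy and S. Khanna. On allocating goods to maximize fairness. FOCS, 2009.
\bibitem{CK} C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 2005.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA, 2011.
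\bibitem{CFH} Y. Chen, Y. Feng, W. Hu, S. Li and R. Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229, 2026.
\bibitem{CG} R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. STOC, 2015.
\bibitem{DLRV} S. Dobzinski, W. Li, A. Rubinstein and J. Vondr\'ak. A constant-factor approximation for Nash social welfare with subadditive valuations. STOC, 2024.
\bibitem{FL} Y. Feng and S. Li. A note on approximating weighted Nash social welfare with additive valuations. ICALP, 2024.
\bibitem{GHMV} J. Garg, E. Husi\'c, A. Murhekar and L. V\'egh. Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199, 2021.
\bibitem{GKK} J. Garg, P. Kulkarni and R. Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. SODA, 2020.
\bibitem{GRSZ} F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. New approaches to multi-objective optimization. \emph{Mathematical Programming}, 2014.
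\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS, 1982.
\bibitem{Lee} E. Lee. APX-hardness of maximizing Nash social welfare with indivisible items. \emph{Information Processing Letters}, 2017.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{NE} T. T. Nguyen and K. Elbassioni. Maximizing $p$-mean social welfare in the high-multiplicity setting: few agent types and few item types. arXiv:2610.04417, 2026.
\bibitem{NR} T. T. Nguyen and J. Rothe. Minimizing envy and maximizing average Nash social welfare in the allocation of indivisible goods. \emph{Discrete Applied Mathematics}, 2014.
\bibitem{PR} B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. SODA, 2018.
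\bibitem{Tov} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 1984.
\bibitem{Vis} V. Viswanathan. A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations. arXiv:2607.13340, 2026.
\end{thebibliography}
\end{document}
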